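# Online Linear Prediction with Costly Features under General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that pays for features must learn which ones are worth their price from the few she buys. In the online probing problem of Zolghadr et al., she competes with the best linear predictor, which is also charged for its features. With $D$ features and horizon $T$, regret of order $\mathrm{poly}(D)\sqrt T$ is known for the squared loss, whereas the known $\sqrt T$ bound for general Lipschitz losses carries a factor $2^{D/2}$. We determine when a polynomial dependence on $D$ is possible. Under an elicitability condition on the loss, regret $\mathrm{poly}(D)\,T^{\beta}$ with some $\beta<2/3$ is attainable if and only if the loss is a polynomial in the prediction. Up to powers of $\ln T$, the minimax regret is $\min\{T,D^{1/3}T^{2/3},\sqrt{D^qT}\}$ for degree $q$, and $\min\{T,D^{1/3}T^{2/3},\sqrt{2^DT}\}$ for the absolute loss. The logistic loss also forces an exponential factor. The upper bounds hold for arbitrary sequences. The lower bounds hold for i.i.d. data and arbitrary prediction rules.

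## I. Introduction

Many prediction systems purchase their inputs. A lender orders reports before scoring an applicant, and a monitoring device spends energy on every sensor it wakes. Each purchase serves the current prediction, and it is also the only evidence about which features to buy later. Since the worth of a feature depends on the features that accompany it, an agent may have to compare exponentially many combinations.

The online probing problem [1] formalizes this situation. For linear predictors and the squared loss, the number of combinations is harmless, because the loss splits into terms that involve at most two features each. For general Lipschitz losses, the $\sqrt T$ guarantee in [1] is exponential in the number of features. This leaves open whether the favorable result is due to the linear predictors or to the particular loss. The question covers least absolute deviation regression and logistic regression.

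Our approach has parallels with two ingredients of the costly contextual bandit method of Ghoorchian, Kortukov, and Maghsudi [2], which builds on [3]. First, a purchased partial state counts as a sample of each of its *substates*, that is, of its restrictions to smaller feature sets. Second, an observation set is rated by its price together with the best decision rule that can run on it. In the spirit of the first ingredient, we estimate a loss through its small substates. We also build environments in which many observation sets are exactly tied under a rating analogous to the second, and in which the tie is broken in a way that no proper substate reveals.

In this paper, we show that the favorable result is due to the loss. Among the regular losses of Definition 1, only polynomials admit regret $\mathrm{poly}(D)\sqrt T$. For all the others, the rate $D^{1/3}T^{2/3}$, obtained by occasionally buying every feature, is optimal over all horizons $T\ge D$ that are polynomial in $D$. We also find the minimax regret of polynomial losses and of the absolute loss up to logarithmic factors, and that of the logistic loss up to constants in an exponent.

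### A. Related Works

The closest work is [1]. Besides the two upper bounds above, its authors prove that an exponential factor is necessary in the worst case over predictor classes and losses. That result does not determine the regret of linear predictors under a given loss. Their algorithm for the squared loss weights each pair of features by its probability of being observed, and our estimator extends this rule to substates of any size. The authors in [4] settle a computational question of [1] by proving hardness of online sparse linear regression, and [5] gives regret lower bounds for that problem. Both concern the squared loss and a hard observation budget. Reference [6] shares feedback among subsets under a global budget and obtains a bound exponential in $D$. In [7], [8], payments reduce the noise in the features instead of selecting among them.

A second line of research studies batch learning from incomplete examples [9]. Polynomial expansions give estimators for non-quadratic losses in [10], [12]. Distributions that agree on small feature sets, or in low-order moments, give lower bounds in [9], [11], [12]. We borrow both ideas. In those models, however, access to features is capped or random. Our agent may buy everything at any time, so a hard instance must also make every informative purchase unprofitable, whichever prediction rule she uses.

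Finally, observation sets ordered by inclusion form a feedback graph [13]. Our testing argument follows the pattern of lower bounds for such graphs [14], where transitions between $T^{2/3}$ and $\sqrt T$ are known [15]. Occasional full observation comes from label-efficient prediction [16]. Our residual layers combine Maurey's sampling argument, used for online regression in [17], with algorithmic chaining [18].

Section II defines the problem, and Section III presents the policy. Section IV states the general bounds, and Section V treats the absolute and logistic losses. Section VI concludes. All proofs are in the Appendix.

## II. Problem Formulation

Let $\mathcal D=\{1,\dots,D\}$ index the features and let $\mathcal Y$ be a label set. The agent knows the horizon $T\ge2$, a cost vector $c\in[0,1]^D$, and a loss $\ell:[-1,1]\times\mathcal Y\to\mathbb R$ that is 1-Lipschitz in its first argument. The environment fixes in advance state vectors $x_t\in[-1,1]^D$ and labels $y_t\in\mathcal Y$.

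At time $t$, the agent selects an *observation set* $\mathcal I_t\subseteq\mathcal D$ and pays $c(\mathcal I_t)=\sum_{i\in\mathcal I_t}c_i$. She sees the partial state $x_t[\mathcal I_t]$, predicts any $z_t\in[-1,1]$, and then sees $y_t$. She may randomize. A linear predictor $w$ pays $c(w)=c(\operatorname{supp}w)$ per round. The *expected regret* is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\big[\ell(z_t,y_t)+c(\mathcal I_t)\big]-\min_{\|w\|_1\le1}\sum_{t=1}^T\big[\ell(\langle w,x_t\rangle,y_t)+c(w)\big].$$

The *minimax regret* is $\mathcal R^*=\sup_c\inf_{\text{policies}}\sup_{\text{sequences}}\mathcal R_T$. Buying nothing and predicting zero shows that $\mathcal R^*\le T$. Table I lists the abbreviations in our bounds.

**Table I.** Abbreviations.

| Notation | Definition |
|---|---|
| $L$ | $\ln(2D+1)$ |
| $M_j$ | $\sum_{i=0}^{j}\binom Di$ |
| $\Gamma(N)$ | $\min\{T,\ D^{1/3}T^{2/3},\ \sqrt{NT}\}$ |
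| $\tilde\Theta$ | Equality up to constants and powers of $\ln T$ |

Lower bounds require some condition on the loss, since $\ell(z,y)=|z|$ allows zero regret. We ask that every prediction be the best response to some label distribution.

**Definition 1.** Let $y_0\in\mathcal Y$ and $\kappa\in(0,1]$. A point $z$ is *$(y_0,\kappa)$-elicitable* if some finitely supported distribution $\nu_z$ on $\mathcal Y$ satisfies $\nu_z(y_0)\ge\kappa$ and

$$\mathbb E_{y\sim\nu_z}[\ell(z',y)-\ell(z,y)]\ge\kappa(z'-z)^2\qquad\text{for all }z'\in[-1,1].\tag{1}$$

The loss is *regular* if, for every $y_0\in\mathcal Y$ and $z\in(-1,1)$, this holds for some $\kappa$.

The following losses are regular.

- **Absolute loss** $|z-y|$, with $\mathcal Y=[-1,1]$. For all $z\in[-1,1]$, take $\nu_z=\frac34\delta_z+\frac14\delta_{y_0}$ and $\kappa=1/4$.
- **Logistic loss** $\ln(1+e^{-yz})$, with $\mathcal Y=\{\pm1\}$. Its second derivative exceeds $0.19$. For all $z\in[-1,1]$, take $\nu_z(y)=1/(1+e^{-yz})$ and $\kappa=0.09$.
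- **Differentiable convex losses** with two labels whose losses have, respectively, positive and negative slope on $(-1,1)$, and a strongly convex sum. Mix $y_0$ with these two labels, with positive weights that cancel the slope at $z$. After rescaling, this covers the exponential loss and $|z-y|^p$ for all $p>1$.

## III. Decision-Making Strategy

The policy maintains a distribution $p_t$ on the grid $\mathcal W=\{w\in(DT)^{-1}\mathbb Z^D:\|w\|_1\le1\}$. It represents the loss as a sum of *layers*. A layer $s$ consists of:

- a finite set $\mathcal A_s$ of items, each with a domain $J(\alpha)\subseteq\mathcal D$;
- values $\theta_{s,t}(\alpha)$ that can be computed from $y_t$ and the substate $x_t[J(\alpha)]$;
- for each $w\in\mathcal W$, a distribution $\pi_s(w)$ on the items with $J(\alpha)\subseteq\operatorname{supp}w$;
- a learning rate $\eta_s>0$.

We extend $\pi_s$ and $c$ linearly to distributions $p$ on $\mathcal W$.

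The agent draws $w_t\sim p_t$. She buys all features with probability $\gamma$, and $\operatorname{supp}w_t$ otherwise. The substate counter of [2] records how often a set $J$ was contained in the observation set. For arbitrary sequences, we use the probability of that event:

$$P_t(J)=\gamma+(1-\gamma)\,p_t(\{w:J\subseteq\operatorname{supp}w\}),\qquad \hat\theta_{s,t}(\alpha)=\theta_{s,t}(\alpha)\frac{\mathbb 1\{J(\alpha)\subseteq\mathcal I_t\}}{P_t(J(\alpha))},\tag{2}$$

where $0/0=0$. With $H$ denoting Shannon entropy, $p_t$ minimizes

$$F_t(p)=t\,c(p)+\sum_s\Big[\sum_{\tau<t}\langle\pi_s(p),\hat\theta_{s,\tau}\rangle-\frac{H(\pi_s(p))}{\eta_s}\Big].\tag{3}$$

**Algorithm 1: Substate-FTRL**

**Input:** layers and exploration probability $\gamma$. For $t=1,\dots,T$:

1. Compute a minimizer $p_t$ of (3) and draw $w_t\sim p_t$.
2. Set $\mathcal I_t=\mathcal D$ with probability $\gamma$, and $\mathcal I_t=\operatorname{supp}w_t$ otherwise.
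3. Observe $x_t[\mathcal I_t]$, predict $\langle w_t,x_t\rangle$, and observe $y_t$.
4. Compute the estimates (2).

To choose the layers, we fix a decomposition

$$\ell(z,y)=\sum_{j=1}^q b_j(y)z^j+r(z,y),\qquad |b_j(y)|\le B_j,\tag{4}$$

where $B_j>0$ and every $r(\cdot,y)$ is $\varepsilon$-Lipschitz, with $\varepsilon\in[0,1]$. The choice $q=0$, $\varepsilon=1$ is always available.

Let $\mu_w$ be the distribution on $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_D\}$ with mass $|w_i|$ at $\operatorname{sign}(w_i)\mathbf e_i$ and the remaining mass at $0$. In a layer of *order* $m$, the items are the $m$-tuples $\alpha$ of these $2D+1$ vectors, $J(\alpha)$ is the set of coordinates that occur in $\alpha$, and $\pi_s(w)=\mu_w^{\otimes m}$. Write $v_i=\langle\alpha_i,x_t\rangle$, $\bar v_m=\frac1m\sum_{i\le m}v_i$, and $\bar v_{1/2}=0$.

**Monomial layers.** For $j=1,\dots,q$, we use a layer of order $j$ with

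$$\theta_{s,t}(\alpha)=B_j+b_j(y_t)v_1\cdots v_j,\qquad \eta_s=B_j^{-1}\sqrt{jL/(M_jT)}.$$

**Residual layers.** If $\varepsilon T<DL$, there are none and $\gamma=0$. Otherwise, let $\gamma=(\varepsilon^2L/(D^2T))^{1/3}$, so that $\gamma\le1$ and $\gamma T/L\ge1$. Let $\bar m$ be the power of two in $(\gamma T/L,\,2\gamma T/L]$. For $m=1,2,4,\dots,\bar m$, we use a layer of order $m$ with

$$\theta_{s,t}(\alpha)=r(\bar v_m,y_t)-r(\bar v_{m/2},y_t),\qquad \eta_s=(m/\varepsilon)\sqrt{\gamma L/T}.$$

We make no claim of computational efficiency; see [4] for hardness in the budgeted model.

## IV. Theoretical Analysis

We begin with the upper bound, which requires neither regularity nor convexity.

**Theorem 1.** *For every decomposition (4), Algorithm 1 satisfies*

$$\mathcal R_T\le1+3\sum_{j=1}^qB_j\sqrt{jLM_jT}+3(\varepsilon^2DL)^{1/3}T^{2/3}\log_2(8T).\tag{5}$$

*With $\gamma=0$ and a suitable single layer indexed by $\mathcal W$, it satisfies*

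$$\mathcal R_T\le1+3\sqrt{2^DDT\ln(2DT+1)}.\tag{6}$$

*Proof.* See Appendix D-1.

Bound (6) is essentially that of [1], and we include it for completeness. In (5), a monomial of degree $j$ is paid for according to the number of feature sets of size at most $j$. The next theorem is a converse: any nonzero $k$-th finite difference of the loss forces the agent to compare about $(D/k)^k$ observation sets.

**Theorem 2.** *Let $k\ge1$ be an integer, $h>0$, and $|z_0|+kh\le1$. For $u\in\{\pm1\}^k$, put $z(u)=z_0+h\sum_bu_b$, and suppose that every $z(u)$ is $(y_0,\kappa)$-elicitable. Define*

$$A=\Big|2^{-k}\sum_u u_1\cdots u_k\,\ell(z(u),y_0)\Big|,\qquad N=\lfloor D/k\rfloor^k.$$

*If $A>0$ and $N\ge16/(\kappa h^2A)$, then*

$$\mathcal R^*\ge\frac{\kappa^3h^6A^2}{1472\,k}\,\Gamma(N).\tag{7}$$

*Proof.* See Appendix D-2.

The proof hides a parity in one of $N$ observation sets. The main difficulty is that the agent may predict nonlinearly. If a nonlinear rule were better than every linear one by a fixed amount, she would have negative regret without ever finding the parity. We therefore build a distribution under which the best rule on each of the $N$ sets is exactly linear. Combining the two theorems gives the characterization.

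**Theorem 3.** *Let $\ell$ be regular. The constants below, including $D_0$, may depend on $\ell$ and $\omega$.*

*(a) If every $\ell(\cdot,y)$ is a polynomial and the largest degree is $q<\infty$, then for all $D\ge D_0$ and $T\ge2$,*

$$\mathcal R^*=\tilde\Theta\big(\min\{T,\ D^{1/3}T^{2/3},\ \sqrt{D^qT}\}\big).$$

*(b) Otherwise, for every integer $\omega\ge1$ and all $D_0\le D\le T\le D^\omega$,*

$$\mathcal R^*=\tilde\Theta\big(D^{1/3}T^{2/3}\big).$$

*In particular, a bound $\mathcal R^*\le\mathrm{poly}(D)\,T^\beta$ with some $\beta<2/3$ holds for all $D$ and $T$ if and only if $\ell$ is as in (a). In that case it holds with $\beta=1/2$.*

*Proof.* See Appendix D-3.

Thus, smoothness, strong convexity, and even analyticity of the loss do not suffice for regret $\mathrm{poly}(D)\sqrt T$.

## V. Analysis of Standard Losses

Theorem 3(b) covers polynomial horizons. For two standard losses, we now cover all horizons.

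**Absolute Loss:** Here the exponential bound of [1] has the correct base.

**Theorem 4.** *For the absolute loss and all $D\ge1$, $T\ge2$, with universal constants,*

$$\mathcal R^*=\tilde\Theta\big(\min\{T,\ D^{1/3}T^{2/3},\ \sqrt{2^DT}\}\big).$$

*Moreover, $\mathcal R^*=\Omega(D^{-14}\,2^{D/2}\sqrt T)$ for $T\ge8^D$.*

*Proof.* See Appendix D-4.

Theorem 2 provides at most $3^{D/3}$ competing sets, so the proof needs a second construction. In that construction, the total cost of all features is below one, and the comparators satisfy $\|w\|_p\|x\|_{p'}\le1$ for every conjugate pair $(p,p')$. After rescaling the features, the exponential lower bound therefore holds for each such pair of norms.

**Logistic Loss:** Analyticity yields a gradual improvement over $T^{2/3}$ at superpolynomial horizons, but an exponential factor remains.

**Theorem 5.** *For the logistic loss, there are universal constants $C_0,D_0$ such that, for $D\ge D_0$ and up to a factor $O(\ln^2T)$,*

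$$\mathcal R^*=\begin{cases}T,&T\le D,\\[2pt] D^{1/3}T^{2/3}\,e^{-\Theta(K)},&D\le T\le e^{D/C_0},\\[2pt] 2^{\Theta(D)}\sqrt T,&T\ge e^{D/C_0},\end{cases}\qquad\text{where }K=\frac{\ln T}{\ln(D/\ln T)}.$$

*Proof.* See Appendix D-5.

## VI. Conclusion

We characterized the regular losses for which online probing with linear predictors admits regret $\mathrm{poly}(D)\sqrt T$. Sharing each purchase among its substates is optimal for polynomial losses. Every other regular loss has interactions of arbitrarily high order, and these can hide the best observation set from all small substates. For the absolute loss, the resulting factor is $2^{D/2}$ up to a polynomial in $D$. We did not optimize the logarithmic factors, and the exponent constants in Theorem 5 remain undetermined. The hinge loss is not regular, so our lower bounds do not cover it.

## VII. Appendix

### A. Reduction of the Loss to Layers

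Define the surrogate loss $\Lambda_t(w)=\sum_s\langle\pi_s(w),\theta_{s,t}\rangle$. We say that it has *error* $\zeta$ if, for each $t$, there is a number $o_t$ such that $|\ell(\langle w,x_t\rangle,y_t)-\Lambda_t(w)-o_t|\le\zeta$ for all $w\in\mathcal W$.

Under $\mu_w^{\otimes m}$, the variables $v_i\in[-1,1]$ are i.i.d. with mean $\langle w,x_t\rangle$. Hence, monomial layer $j$ contributes $B_j+b_j(y_t)\langle w,x_t\rangle^j$. The residual layers telescope to $\mathbb E\,r(\bar v_{\bar m},y_t)-r(0,y_t)$, and $\mathbb E|\bar v_{\bar m}-\langle w,x_t\rangle|\le\bar m^{-1/2}$. The error is therefore $\varepsilon/\sqrt{\bar m}$ with residual layers, and $\varepsilon$ without them.

### B. Notations

Let $\Psi(v)=e^v-1-v$ and $\pi_{s,t}=\pi_s(p_t)$. We write $\mathbb E_t$ for the expectation given the rounds before $t$, and $\chi_S(\xi)=\prod_{i\in S}\xi_i$.

Under a distribution $P$ of $(x,y)$, the *risk* of a rule is its expected loss, and its *expense* is its risk plus its observation cost. In analogy with the value of an observation set in [2], define

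$$V(\mathcal I)=\inf_f\mathbb E\,\ell(f(x[\mathcal I]),y)+c(\mathcal I),\qquad V^*=\min_{\mathcal I}V(\mathcal I),\qquad\Delta(\mathcal I)=V(\mathcal I)-V^*,$$

where $f$ ranges over all measurable rules with values in $[-1,1]$. The loss is bounded under every distribution that we use.

### C. Auxiliary Results

We use Hoeffding's lemma, the chain rule and data processing for KL divergence, and Pinsker's inequality [19], as well as the following computation.

**Lemma 1.** *Let $k\ge2$ be even and let $u$ be uniform on $\{\pm1\}^k$. Put $X=\sum_bu_b$ and $\chi=\prod_bu_b$. Then*

$$\big|\mathbb E[\chi\,|X|]\big|\ge\frac1{4k},\qquad\big|\mathbb E[\chi\ln(1+e^{-X/k})]\big|\ge e^{-7k}.$$

*Proof.* Since $\mathbb E[\chi e^{\mathrm isX}]=(\mathrm i\sin s)^k$, we have $\mathbb E[\chi(1-\cos sX)]=-(-1)^{k/2}\sin^ks$. We use $|z|=\frac2\pi\int_0^\infty(1-\cos sz)s^{-2}ds$, together with $\sin s\ge2s/\pi$ on $[0,\pi/2]$. The first quantity equals

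$$\frac2\pi\int_0^\infty\frac{\sin^ks}{s^2}\,ds\ge\frac4{\pi^2(k-1)}\ge\frac1{4k}.$$

The product formula for $\cosh(z/2)$ and the identity $\ln(1+z^2/b^2)=2\int_0^\infty(1-\cos sz)e^{-bs}s^{-1}ds$ give

$$\ln(1+e^{-z})-\ln2+\frac z2=\sum_{n\ge1\text{ odd}}\ln\Big(1+\frac{z^2}{n^2\pi^2}\Big)=\int_0^\infty\frac{1-\cos sz}{s\sinh\pi s}\,ds.\tag{8}$$

Affine functions of $X$ are orthogonal to $\chi$. So the second quantity equals $\int_0^\infty\sin^k(s/k)/(s\sinh\pi s)\,ds$. The interval $[k,2k]$ alone contributes at least $(e^{-2\pi}\sin1)^k\ge e^{-7k}$. ∎

### D. Main Results

We first prove one lemma for the upper bounds and one for the lower bounds.

**Lemma 2.** *If the surrogate loss has error $\zeta$, then Algorithm 1 satisfies $\mathcal R_T\le1+(2\zeta+\gamma D)T+\sum_s\Xi_s$, where*

$$\Xi_s=\frac1{\eta_s}\Big(\ln|\mathcal A_s|+\mathbb E\sum_{t=1}^T\big\langle\pi_{s,t},\Psi(-\eta_s\hat\theta_{s,t})\big\rangle\Big).$$

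*If layer $s$ has values in $[0,2B]$, at most $M$ distinct domains, and $\eta_s=B^{-1}\sqrt{\ln|\mathcal A_s|/(MT)}$, then $\Xi_s\le3B\sqrt{MT\ln|\mathcal A_s|}$.*

*Proof.* Suppose that $\pi_s(w)(\alpha)>0$ for some $w$. Then $\pi_{s,t}(\alpha)>0$, because otherwise the derivative of $F_t$ at $p_t$ toward $w$ would be $-\infty$. Hence $P_t(J(\alpha))>0$ for all such items, and $\hat\Lambda_t(p)=\sum_s\langle\pi_s(p),\hat\theta_{s,t}\rangle$ satisfies $\mathbb E_t\hat\Lambda_t=\Lambda_t$. Moreover, first-order optimality gives, for every $p$,

$$F_t(p)\ge F_t(p_t)+\sum_s\mathrm{KL}(\pi_s(p)\,\|\,\pi_{s,t})/\eta_s.$$

For any distribution $\pi$ on $\mathcal A_s$, the Gibbs variational formula and $\ln v\le v-1$ give

$$\langle\pi,\hat\theta_{s,t}\rangle+\frac{\mathrm{KL}(\pi\|\pi_{s,t})}{\eta_s}\ge-\frac{\ln\langle\pi_{s,t},e^{-\eta_s\hat\theta_{s,t}}\rangle}{\eta_s}\ge\langle\pi_{s,t},\hat\theta_{s,t}\rangle-\frac{\langle\pi_{s,t},\Psi(-\eta_s\hat\theta_{s,t})\rangle}{\eta_s}.$$

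Let $G_0(p)=-\sum_sH(\pi_s(p))/\eta_s$ and $G_t=F_t+\hat\Lambda_t$, so that $F_t=G_{t-1}+c$. The two displays imply

$$\min G_t\ge\min G_{t-1}+c(p_t)+\hat\Lambda_t(p_t)-\sum_s\langle\pi_{s,t},\Psi(-\eta_s\hat\theta_{s,t})\rangle/\eta_s.$$

We sum over $t$, and use $\min G_0\ge-\sum_s\ln|\mathcal A_s|/\eta_s$ and $\min G_T\le\sum_t(c+\hat\Lambda_t)(w)$. Taking expectations, for each $w\in\mathcal W$,

$$\mathbb E\sum_t\big[(c+\Lambda_t)(p_t)-(c+\Lambda_t)(w)\big]\le\sum_s\Xi_s.$$

Passing to the true loss adds at most $2\zeta T$, and exploration adds at most $\gamma DT$. Rounding a comparator toward zero onto $\mathcal W$ does not enlarge its support, and it changes its total loss by at most $1$. This proves the first claim.

For the second, the support condition on $\pi_s(w)$ gives, for every $J$,

$$\sum_{\alpha:J(\alpha)=J}\pi_{s,t}(\alpha)\le p_t(\{w:J\subseteq\operatorname{supp}w\})\le P_t(J).$$

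Since $\Psi(-v)\le v^2/2$ for $v\ge0$,

$$\mathbb E_t\langle\pi_{s,t},\Psi(-\eta_s\hat\theta_{s,t})\rangle\le2\eta_s^2B^2\sum_\alpha\frac{\pi_{s,t}(\alpha)}{P_t(J(\alpha))}\le2\eta_s^2B^2M.$$

Substituting $\eta_s$ completes the proof. ∎

**Lemma 3.** *Fix a cost vector, a distribution $P$, and $a,\sigma\in(0,1]$. Let $\mathcal S$ be a family of $N\ge4/a$ nonempty observation sets with the following properties.*

1. *For each $S\in\mathcal S$, some predictor $w_S$ with $\|w_S\|_1\le1$ has expense $V^*$.*
2. *Each set $\mathcal I$ contains at most $1+N\Delta(\mathcal I)/(\sigma D)$ members of $\mathcal S$.*
3. *For each $S\in\mathcal S$, there is a function $g_S(x,y)\in[-1,1]$ such that $\mathbb E[g_S\,\ell(\langle w_S,x\rangle,y)]\ge a$, and $\mathbb E[g_S\mid x[\mathcal I],y]=0$ whenever $S\not\subseteq\mathcal I$.*

*Then $\mathcal R^*\ge a^2\sigma\,\Gamma(N)/23$.*

*Proof.* Fix a policy with worst-case regret $R$. For i.i.d. data, $R$ is at least the expected regret against any fixed predictor. Given the past and the policy's random seed, the policy applies a fixed rule to a fixed observation set of a fresh example. Under $P$, property 1 therefore gives $R\ge\mathbb E\sum_t\Delta(\mathcal I_t)\ge0$.

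Let $n_S=|\{t:S\subseteq\mathcal I_t\}|$ be the substate counter of $S$. By property 2,

$$\frac1N\sum_S\mathbb E\,n_S\le n:=\frac TN+\frac R{\sigma D}.$$

If $n>aT/2$, then $R\ge a\sigma DT/4$ and the claim holds. Assume that $n\le aT/2$, and put $\epsilon=\min\{1/2,\ a/(4\sqrt n)\}$.

Property 3 with $\mathcal I=\emptyset$ gives $\mathbb E[g_S\mid y]=0$. Hence $dP_S=(1-\epsilon g_S)\,dP$ defines a distribution, and under it $w_S$ has expense at most $V^*-\epsilon a$. If $S\not\subseteq\mathcal I$, the law of $(x[\mathcal I],y)$ is the same under $P$ and $P_S$. For an arbitrary rule $f$, the risk changes by

$$\epsilon\,\big|\mathbb E[g_S\,(\ell(f,y)-\ell(0,y))]\big|\le\epsilon.$$

So every rule on $\mathcal I$ has expense at least $V^*-\epsilon\mathbb 1\{S\subseteq\mathcal I\}$ under $P_S$. Writing $\mathbb E_S$ for the expectation with data from $P_S$, we obtain

$$R\ge\epsilon\,(aT-\mathbb E_S\,n_S).\tag{9}$$

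Since $-\ln(1-v)\le v+v^2$ for $|v|\le1/2$, we have $\mathrm{KL}(P\|P_S)\le\epsilon^2$. Only rounds with $S\subseteq\mathcal I_t$ contribute to the divergence between the two laws of the interaction, which is thus at most $\epsilon^2\,\mathbb E\,n_S$. Pinsker's inequality gives $\mathbb E_Sn_S\le\mathbb En_S+T\epsilon\sqrt{\mathbb En_S/2}$. By Jensen's inequality, the average of the right side over $S$ is at most $n+T\epsilon\sqrt n\le3aT/4$. Averaging (9) yields $R\ge\epsilon aT/4$.

If $\epsilon=1/2$, then $R\ge aT/8$. Otherwise $R\ge a^2T/(16\sqrt n)$, and there are two cases:

- If $n\le2T/N$, then $R\ge a^2\sqrt{NT}/23$.
- If $n\le2R/(\sigma D)$, then $R\ge a^{4/3}(\sigma D)^{1/3}T^{2/3}/8$.

Each of these bounds implies the claim. ∎

#### 1) Proof of Theorem 1

By Lemma 2, monomial layer $j$ has $\Xi_s\le3B_j\sqrt{jLM_jT}$. Put $U=(\varepsilon^2DL)^{1/3}T^{2/3}$. If $\varepsilon T<DL$, then $\gamma=0$ and $\zeta T=\varepsilon T\le U$, which proves (5).

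Otherwise, $\gamma DT=\varepsilon\sqrt{LT/\gamma}=U$ and $\zeta T=\varepsilon T/\sqrt{\bar m}\le U$. Consider the residual layer of order $m$. Let $Z=\bar v_m-\bar v_{m/2}$, so that $|\theta_{s,t}|\le\varepsilon|Z|$. For $m\ge2$,

$$Z=\frac1m\Big(\sum_{i>m/2}v_i-\sum_{i\le m/2}v_i\Big)$$

is centered under each $\mu_w^{\otimes m}$. Hoeffding's lemma gives $\mathbb E\cosh(\lambda Z)\le e^{\lambda^2/(2m)}$ for all $\lambda$. This also holds for $m=1$, where $|Z|\le1$, and it passes to the mixture $\pi_{s,t}$.

Since $\Psi$ is convex and $\Psi(0)=0$, the function $P\mapsto P\Psi(v/P)$ is nonincreasing for $P>0$. Also, $\Psi(v)\le2(\cosh v-1)$ and $P_t\ge\gamma$. With $\lambda=\eta_s\varepsilon/\gamma$, we get

$$\mathbb E_t\Psi(-\eta_s\hat\theta_{s,t}(\alpha))\le\gamma\Psi(-\eta_s\theta_{s,t}(\alpha)/\gamma)\le2\gamma(\cosh(\lambda Z)-1).$$

Here $\lambda^2/(2m)=mL/(2\gamma T)\le1$. As $e^v-1\le2v$ on $[0,1]$, the average over $\alpha\sim\pi_{s,t}$ is at most $2mL/T$. Therefore $\Xi_s\le3mL/\eta_s=3U$. There are at most $\log_2(4T)$ residual layers, and $(2\zeta+\gamma D)T\le3U$. This proves (5).

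For (6), take $\mathcal A_s=\mathcal W$, $J(\alpha)=\operatorname{supp}\alpha$, $\pi_s(w)=\delta_w$, and $\theta_{s,t}(\alpha)=1+\ell(\langle\alpha,x_t\rangle,y_t)-\ell(0,y_t)$. Apply Lemma 2 with $\zeta=0$, $B=1$, $M=2^D$, and $|\mathcal W|\le(2DT+1)^D$. ∎

#### 2) Proof of Theorem 2

Form $k$ disjoint blocks of $m=\lfloor D/k\rfloor\ge D/(2k)$ features each. The remaining features are identically zero. Every feature costs $c_0=\kappa h^2$. A feature $i$ in a block takes the value $x_i=z_0+kh\,\xi_i$, where $\xi_i\in\{\pm1\}$. With $\rho=c_0/4$, let $P$ be the following mixture.

- With probability $\rho$, the example is *noisy*: all $\xi_i$ are independent and uniform, and $y=y_0$.
- Otherwise, it is *clean*: $u$ is uniform on $\{\pm1\}^k$, $\xi_i=u_b$ throughout block $b$, and $y\sim(\nu_{z(u)}-\rho\delta_{y_0})/(1-\rho)$.

The last expression is a distribution because $\rho<\kappa$.

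Let $\mathcal S$ consist of the $N=m^k$ sets made of one feature from each block. For $S\in\mathcal S$, the vector $\xi[S]$ is uniform and independent of the type of the example. Consequently, given $\xi[S]$, the label has law $\nu_{z(\xi[S])}$. The predictor $w_S=\frac1k\sum_{i\in S}\mathbf e_i$ outputs $z(\xi[S])$, and its risk $\ell^*$ does not depend on $S$. We verify the properties in Lemma 3.

*Property 1.* Let $\mathcal I$ contain $n_b$ features of block $b$. Let $n_-$ be the number of blocks it misses, and let $n_+=\sum_b\max\{n_b-1,0\}$. Then $c(\mathcal I)\ge c_0(k-n_-+n_+)$.

If $n_+=0$, the block features in $\mathcal I$ lie in some $S\in\mathcal S$. Given $x[\mathcal I]$, the variance of $z(\xi[S])$ is $h^2n_-$. By (1), every rule on $\mathcal I$ has risk at least $\ell^*+c_0n_-$.

If $n_+\ge1$, keep one feature from each block that $\mathcal I$ meets. Any rule on $\mathcal I$ induces a rule on the kept features, by copying their values within blocks. The two rules agree on clean examples, so their risks differ by at most $2\rho=c_0/2$. In both cases,

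$$V(\mathcal I)\ge\ell^*+c_0k+c_0n_+/2.$$

Thus $V^*=\ell^*+c_0k$ is attained by every $w_S$, and $\Delta(\mathcal I)\ge c_0n_+/2$.

*Property 2.* The set $\mathcal I$ contains $\prod_bn_b$ members of $\mathcal S$. Raising one factor by one increases the product by at most $m^{k-1}$. Hence

$$\prod_bn_b\le1+n_+N/m\le1+N\Delta(\mathcal I)/(\sigma D),\qquad\sigma=c_0/(4k).$$

*Property 3.* Put $g_S=\pm\chi_S(\xi)\,P[\text{noisy}\mid x,y]$. For every bounded function $\Phi$,

$$\mathbb E[g_S\Phi(x,y)]=\pm\rho\,\mathbb E_{\xi\text{ uniform}}[\chi_S(\xi)\Phi(x,y_0)].$$

This vanishes if $\Phi$ ignores a coordinate in $S$. For $\Phi=\ell(\langle w_S,x\rangle,y)$ and the appropriate sign, it equals $a=\rho A\le1$.

The hypothesis on $N$ states that $N\ge4/a$, so Lemma 3 gives (7). ∎

#### 3) Proof of Theorem 3

If $D\ge T$, we use $\mathcal R^*\le T$. If $D\le T$, then $L=O(\ln T)$, and (5) with $q=0$, $\varepsilon=1$ gives, for every loss,

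$$\mathcal R^*=O\big(D^{1/3}T^{2/3}\ln^{4/3}T\big).\tag{10}$$

(a) The polynomials $\ell(\cdot,y)-\ell(0,y)$ are bounded by one on $[-1,1]$, so their coefficients are bounded in terms of $q$. Thus (5) with $\varepsilon=0$ gives $\mathcal R^*=O(\sqrt{D^qLT})$ for all $D$ and $T$.

For the lower bound, regularity excludes $q=0$. Choose $y_0$ with $b_q(y_0)\ne0$, and set $k=q$, $z_0=0$, and $h=1/(2q)$. Then $A=q!\,h^q|b_q(y_0)|>0$. Regularity supplies a common $\kappa$ for the finitely many points $z(u)$. For large $D$, Theorem 2 gives $\mathcal R^*=\Omega(\Gamma(D^q))$.

(b) Let $k=\omega+1$. Some $\ell(\cdot,y_0)$ is not a polynomial of degree less than $k$. The number $2^kA$ is the absolute value of its $k$-th difference with center $z_0$ and step $2h$. Suppose that this vanished whenever $|z_0|+kh<1$. Then every mollification of $\ell(\cdot,y_0)$ would have zero $k$-th derivative on its domain. Passing to the limit, $\ell(\cdot,y_0)$ would be a polynomial of degree less than $k$, a contradiction.

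So we can fix $z_0$, $h$, and $\kappa$, independently of $D$ and $T$, with $A>0$. For large $D$, we have $N\ge D^\omega\ge T$, and Theorem 2 gives $\mathcal R^*=\Omega(D^{1/3}T^{2/3})$. This matches (10). Taking $T=D^\omega$ with $\omega(2/3-\beta)>C$ rules out any bound $O(D^CT^\beta)$ with $\beta<2/3$. ∎

#### 4) Proof of Theorem 4

The upper bound follows from $\mathcal R^*\le T$, (10), and (6). The last of these is needed only when $2^D\le T$, in which case $D=O(\ln T)$.

*Many features.* Let $k$ be the smallest even integer that is at least $\max\{28,\log_2T\}$, and suppose that $D\ge2k$. Apply Theorem 2 with $z_0=y_0=0$, $h=1/k$, and $\kappa=1/4$. Lemma 1 gives $A\ge1/(4k^2)$, and $N\ge2^k\ge\max\{256k^4,T\}$. Therefore

$$\mathcal R^*=\Omega\big(k^{-11}\min\{T,D^{1/3}T^{2/3}\}\big),$$

as required. In the remaining case, $D=O(\ln T)$. Both claims of the theorem thus follow once we show that, for all $D$ and $T$,

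$$\mathcal R^*=\Omega\big(D^{-14}\,\Gamma(2^D)\big).\tag{11}$$

*Proof of (11) for $D<40$.* Take zero costs, $x_t=(1,\dots,1)$, and independent uniform labels in $\{\pm1\}$. Every policy has expected loss $T$, and the best predictor loses $T-|\sum_ty_t|$. The regret is $\Omega(\sqrt T)$.

*Proof of (11) for $D\ge40$.* Now choose an even $k\ge2$ that maximizes $N=\binom Dk$. Then $N\ge2^{D-1}/D$. Let $\mathcal S$ consist of all sets of size $k$.

Put $\lambda=1/(4D)$. Under $P$, the state $x$ is uniform on $\{\pm1\}^D$, and $y=\lambda\sum_ix_i+W$. The noise $W$ is independent of $x$ and has density $\varphi(v)=\frac12+6v^2$ on $[-\frac12,\frac12]$. The even function $v\mapsto\mathbb E|v+W|$ has second derivative $2\varphi$ on this interval, so

$$\mathbb E|v+W|=\mathbb E|W|+v^2/2+v^4\qquad\text{for }|v|\le1/2.$$

Given $x[\mathcal I]$, the label is symmetric about $\lambda\sum_{i\in\mathcal I}x_i$, which is therefore an optimal prediction. With $n=D-|\mathcal I|$, its risk is

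$$\mathbb E|W|+\lambda^2n/2+\lambda^4(3n^2-2n).$$

Give every feature the cost $c_0=\lambda^2/2+\lambda^4(6(D-k)-2)$, which lies in $(0,\lambda^2]$. Completing the square gives

$$\Delta(\mathcal I)=3\lambda^4(|\mathcal I|-k)^2.$$

So property 1 of Lemma 3 holds with $w_S=\lambda\sum_{i\in S}\mathbf e_i$. A set that contains two members of $\mathcal S$ has $\Delta(\mathcal I)\ge3\lambda^4$. Hence property 2 holds with $\sigma=3\lambda^4/D$.

For property 3, define

$$A(y)=\mathbb E_x\big[\chi_S(x)\,|\langle w_S,x\rangle-y|\big],\qquad g_S(x,y)=\frac{\chi_S(x)\operatorname{sign}(A(y))\,\mathbb 1\{|y|\le1/4\}}{2\varphi(y-\lambda\sum_ix_i)},$$

where $\mathbb E_x$ averages over uniform $x$ with $y$ held fixed. When $|y|\le1/4$, the denominator is at least one for every $x$. Thus $|g_S|\le1$, and for bounded $\Phi$,

$$\mathbb E[g_S\Phi]=\frac12\int_{-1/4}^{1/4}\operatorname{sign}(A(y))\,\mathbb E_x[\chi_S(x)\Phi(x,y)]\,dy.$$

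This vanishes if $\Phi$ ignores a coordinate in $S$. For the loss of $w_S$, it equals $\frac12\int_{-1/4}^{1/4}|A(y)|\,dy$. The function $A$ is 1-Lipschitz, and $|A(0)|\ge\lambda/(4k)\ge1/(16D^2)$ by Lemma 1. We may therefore take $a=1/(512D^4)$.

Finally, $N\ge4/a$ because $2^D\ge4096D^5$ for $D\ge40$. Since $a^2\sigma=\Omega(D^{-13})$, Lemma 3 proves (11). ∎

#### 5) Proof of Theorem 5

For even $k\ge2$, apply Theorem 2 with $z_0=0$, $h=1/k$, $y_0=1$, and $\kappa=0.09$. By Lemma 1, $A\ge e^{-7k}$. Hence there is a universal $C_1\ge6$ such that

$$\mathcal R^*\ge e^{-C_1k}\,\Gamma\big(\lfloor D/k\rfloor^k\big)\qquad\text{whenever }\lfloor D/k\rfloor\ge C_0:=e^{C_1}.\tag{12}$$

*Case $T\le D$.* For large $D$, (12) with $k=2$ gives $\mathcal R^*=\Omega(T)$, which matches the trivial upper bound.

*Case $D\le T\le e^{D/C_0}$.* Put $Q=D/\ln T\ge C_0$. Then $Q^K=T$, $1\le K\le\ln T$, and $D/K=Q\ln Q$. Let $k$ be the smallest even integer that is at least $K$. Since $k\le3K$ and $\ln Q\ge6$, we have $\lfloor D/k\rfloor\ge Q$. So (12) gives $\mathcal R^*\ge e^{-3C_1K}D^{1/3}T^{2/3}$.

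For the upper bound, (10) suffices if $K<24$. Otherwise, let $q=\lfloor K/12\rfloor\ge\max\{2,K/24\}$. By (8), the Taylor coefficients of the loss at zero satisfy $|b_j(y)|\le2^{-j}$ for all $j\ge1$. So (4) holds with $B_j=2^{-j}$ and

$$\varepsilon=\sum_{j>q}j2^{-j}=(q+2)2^{-q}\le2^{1-q/2}\le1.$$

Since $24e\ln Q\le Q$ for $Q\ge e^6$,

$$M_q\le(eD/q)^q\le(24e\,Q\ln Q)^q\le Q^{2q}\le T^{1/6}.$$

The monomial terms in (5) therefore total $O(T^{7/12}\sqrt{\ln T})$, and $T^{7/12}\le e^{-K/12}T^{2/3}$. The residual term is $O(2^{-K/36}D^{1/3}T^{2/3}\ln^{4/3}T)$.

*Case $T\ge e^{D/C_0}$.* The upper bound is (6). For the lower bound, fix an integer $C_2\ge\max\{e^{2C_1+2},\,6(C_1+1)C_0\}$, and let $k$ be the largest even integer that is at most $D/C_2$. For large $D$, we have $k=\Omega(D)$. Both $T^{1/6}$ and $\lfloor D/k\rfloor^{k/2}$ are at least $e^{(C_1+1)k}$. Thus (12) gives $\mathcal R^*\ge e^k\sqrt T$. ∎

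## References

[1] N. Zolghadr, G. Bartók, R. Greiner, A. György, and C. Szepesvári, "Online learning with costly features and labels," *NIPS*, 2013.

[2] S. Ghoorchian, E. Kortukov, and S. Maghsudi, "Online learning with costly features in non-stationary environments," arXiv:2307.09388.

[3] O. Atan, S. Ghoorchian, S. Maghsudi, and M. van der Schaar, "Data-driven online recommender systems with costly information acquisition," *IEEE Trans. Services Computing*, 2021.

[4] D. Foster, S. Kale, and H. Karloff, "Online sparse linear regression," *COLT*, 2016.

[5] X. Cao, J. Li, L. Liang, M. Xu, and X. Zhang, "New lower bound and upper bounds on the regret for online sparse linear regression," arXiv:2610.11551.

[6] A. Odeh, T.-H. Huang, and H. El Gamal, "AFA-BANDIT: Provably near-optimal online multi-feature classification under budget constraints," arXiv:2610.07615.

[7] N. Merlis, K. Jang, and N. Cesa-Bianchi, "Online linear regression with paid stochastic features," arXiv:2511.08073.

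[8] S. Kim, K. Jang, and S.-Y. Yun, "Beyond second-order information: Paid logistic regression with noisy features," arXiv:2610.12919.

[9] S. Ben-David and E. Dichterman, "Learning with restricted focus of attention," *J. Computer and System Sciences*, 1998.

[10] E. Hazan and T. Koren, "Linear regression with limited observation," *ICML*, 2012.

[11] B. Bullins, E. Hazan, and T. Koren, "The limits of learning with missing data," *NIPS*, 2016.

[12] Y. Kou, Y. Wang, and R. Meka, "Learning with erasures," arXiv:2612.39885.

[13] S. Mannor and O. Shamir, "From bandits to experts: On the value of side-observations," *NIPS*, 2011.

[14] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren, "Online learning with feedback graphs: Beyond bandits," *COLT*, 2015.

[15] T. Kocák and A. Carpentier, "Online learning with feedback graphs: The true shape of regret," *ICML*, 2023.

[16] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Information Theory*, 2005.

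[17] S. Gerchinovitz and J. Y. Yu, "Adaptive and optimal online linear regression on $\ell^1$-balls," arXiv:1105.4042.

[18] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," *COLT*, 2017.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.
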